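\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{On Unit Feedback Beyond Quasi-Contractivity: Exact Conditions for Well-Posedness and for Robust Finite-Time Stabilization with Every Coercive Actuator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fenza, Labbadi and Ouzahra proved well-posedness and finite- and fixed-time stability for unit feedback in Hilbert space when the plant semigroup is quasi-contractive. We determine how far this hypothesis can be relaxed. Let $A$ generate any $C_0$-semigroup on a real Hilbert space, and let $\delta(\sigma)\ge0$ be the least number for which $(s-A)^{-1}+\delta(\sigma)I$ is positive real on $\re s\ge\sigma$. The closed loops, with bounded control operators, bounded disturbances and monotone nonlinearities of polynomial growth, are all well posed if and only if $\int^\infty\sigma^{-2}\log\delta(\sigma)\,d\sigma=-\infty$. Stability obeys a different law. If $\sigma\delta(\sigma)\to0$, the original switching gain, together with a large linear gain, works for every coercive control operator. Otherwise there is an invertible control operator for which no choice of gains rejects all disturbances below any positive bound. The two conditions are independent, and for some bounded semigroups both fail in every equivalent inner product. Heat equations with Weierstrass-type diffusivities lie on both sides of the well-posedness threshold.
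\end{abstract}

\section{Introduction}
The unit feedback $u=-\rho B^*y/\|B^*y\|$ is the basic sliding-mode controller for distributed systems \cite{Orlov}. Fenza, Labbadi and Ouzahra \cite{FLO} studied it, and its fixed-time variants, for $\dot y=Ay+Bu+\eta$ with $\|\eta\|\le M$. They showed that the closed loop is well posed for every bounded $B$. They also showed that it settles in finite time if $\|B^*y\|\ge\beta\|y\|$, $\rho>M/\beta$, and a linear term is added to the law. Similar results were obtained for plants with a monotone nonlinearity.

All these results assume quasi-contractivity, that is, $\ip{Ay}{y}\le\omega\|y\|^2$ for some $\omega$. Every matrix has this property, but many generators do not. It fails in $L^2$ for a rod whose heat capacity has a jump, and it cannot always be restored by changing the inner product \cite{Chernoff}. Related work uses hypotheses of the same kind. Labbadi, Roman and Chitour \cite{LRC} allow nonlinear drifts and partial actuation under maximal monotonicity. Hastir and Paunonen \cite{HP} treat monotone feedback around impedance passive systems. The theory surveyed in \cite{PTW} requires monotonicity in an exponentially weighted space of trajectories.

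This paper replaces quasi-contractivity by conditions that are necessary and sufficient for each individual generator. They are expressed through the shortage of passivity $\delta(\sigma)$ of the resolvent on the half-plane $\re s\ge\sigma$. Quasi-contractivity means that $\delta$ vanishes for large $\sigma$. The contributions are the following.
\begin{enumerate}
\item \textbf{Well-posedness.} If $\int^\infty\sigma^{-2}\log\delta(\sigma)\,d\sigma=-\infty$, the closed loops of \cite{FLO} are well posed for nonlinearities of polynomial growth. If the integral converges, uniqueness fails already for $\dot y\in Ay-\sign(y)+\eta$ with some $\|\eta\|\le1$ (Theorem~\ref{T1}).
\item \textbf{A stability dichotomy.} If $\sigma\delta(\sigma)\to0$, the condition $\rho>M/\beta$ still gives finite- and fixed-time stability for every coercive $B$, provided the linear gain is large (Theorem~\ref{T2}). Otherwise one invertible $B$ defeats all gains, for every $M>0$ (Theorem~\ref{T3}).
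\item \textbf{Examples.} The function $\|S(t)\|$, where $S$ is the plant semigroup, does not decide well-posedness, and renorming does not always help (Theorem~\ref{T4}). We also find the exact well-posedness threshold in a family of heat equations, none of which is quasi-contractive in $L^2$.
\end{enumerate}

Several ideas are borrowed. Trading a shortage of passivity against an excess is the classical method of absolute stability \cite{DV,GLO}, and the first step of the proof of Theorem~\ref{T2} is a form of the circle criterion. For uniqueness that method does not apply directly, because the sign map has no finite incremental gain. Passing a solution through infinitely many modes goes back to Pli\'s \cite{Plis}. Parametric resonance and scale-dependent smoothing of coefficients are used as in \cite{CDS}. The logarithmic integral is the one familiar from quasi-analyticity \cite{Koosis}. The direct sum in Theorem~\ref{T4}(b) follows \cite{Chernoff}.

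Sections~\ref{S2} and~\ref{S3} give the setting and the standard tools. The results are stated in Section~\ref{S4} and proved in Section~\ref{S5}. Section~\ref{S6} treats the heat equation, and Section~\ref{S7} concludes.

\emph{Notations.}
\begin{itemize}
\item $\cH$ and $\cU$ are real Hilbert spaces. The complexification $\cH_{\mathbb C}$ has conjugation $x\mapsto\bar x$ and an inner product linear in its first argument.
\item $\sign(z)=\{z/\|z\|\}$ for $z\ne0$, and $\sign(0)$ is the closed unit ball.
\item $c$ and $C$ are positive constants that may change from line to line. Weak convergence is written $\rightharpoonup$.
\end{itemize}

\section{Problem Statement}\label{S2}
Let $A$ generate a $C_0$-semigroup on $\cH$ with $\|S(t)\|\le Ke^{\omega t}$, where $K\ge1$ and $\omega\ge0$. Let $B:\cU\to\cH$ be bounded and linear. We study
\begin{equation}\label{sys}
\dot y\in Ay-F(y)+Bu(y)+\eta(t),\qquad y(0)=y_0,
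\end{equation}
under the laws
\begin{equation}\label{law}
u(y)=-k(\|B^*y\|)\sign(B^*y),\qquad k(r)=\lambda r+\rho r^{1-\mu}+\nu r^{1+\zeta}.
\end{equation}
Here $\lambda,\nu\ge0$, $\rho,\zeta>0$, $0<\mu\le1$, and $r^0=1$. We call \eqref{law} a \emph{unit law} if $\mu=1$. The disturbance-rejecting controllers of \cite{FLO} are unit laws with $\nu=0$ and $\nu=1$. The continuous controller of \cite{FLO} has $\zeta=\mu<1$ and $\rho=\nu=1$.

A \emph{trajectory with input} $v\in L^1_{\rm loc}$ is a function
\[
y(t)=S(t)y(0)+\int_0^tS(t-s)v(s)\,ds.
\]
It is a \emph{solution} of \eqref{sys} if $y(0)=y_0$ and $v\in-F(y)+Bu(y)+\eta$ almost everywhere. The following assumptions will be used where indicated.
\begin{itemize}
\item[$\mathbf h_1$:] $F=F_1+F_2$, where $F_2$ is Lipschitz, $F_1$ is maximal monotone with domain $\cH$, and $\|\xi\|\le C(1+\|y\|)^q$ for some $q\ge1$ and all $\xi\in F_1(y)$.
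\item[$\mathbf h_2$:] $B$ is coercive: $\|B^*y\|\ge\beta\|y\|$ for some $\beta>0$ and all $y$.
\item[$\mathbf h_3$:] $\eta$ is measurable and $\|\eta(t)\|\le M$.
\end{itemize}
Apart from the growth bound, these are the assumptions of \cite{FLO}.

Put $\sigma_*=2\omega+1$. For $\sigma\ge\sigma_*$, let $\delta(\sigma)$ be the least nonnegative number such that
\begin{equation}\label{delta}
\re\ip{(s-A)^{-1}v}{v}\ge-\delta(\sigma)\|v\|^2\qquad(v\in\cH_{\mathbb C},\ \re s\ge\sigma).
\end{equation}
The function $\delta$ is nonincreasing. Since $\|(s-A)^{-1}\|\le2K/\re s$ for $\re s\ge\sigma_*$, we have $\delta(\sigma)\le2K/\sigma$. With $\log0=-\infty$, our two conditions are
\[
\text{(W)}\quad\int_{\sigma_*}^\infty\frac{\log\delta(\sigma)}{\sigma^2}\,d\sigma=-\infty,
\qquad\qquad
\text{(S)}\quad\lim_{\sigma\to\infty}\sigma\delta(\sigma)=0.
\]

\begin{remark}
Substituting $v=(s-A)x$ shows that $\delta(\sigma)=0$ exactly when $A-\sigma$ is dissipative. Thus quasi-contractivity implies both conditions. If $p\in D(A)$ is a unit vector and $\sigma\ge\sigma_*$, the choice $s=\sigma$, $v=(\sigma-A)p$ gives
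\begin{equation}\label{test}
\ip{Ap}{p}\ge2\sigma\quad\Longrightarrow\quad\delta(\sigma)\ge\sigma/\|Ap\|^2,
\end{equation}
because then $\ip vp\le-\sigma$ and $\|v\|\le\|Ap\|$.
\end{remark}

\section{Review on Mild Solutions and Monotone Operators}\label{S3}
If $y$ is a trajectory with input $v$ and $\chi$ is scalar and absolutely continuous, then $\chi y$ is a trajectory with input $\chi v+\dot\chi y$. A continuous, piecewise $C^1$ curve in $D(A)$, with the graph norm, is a trajectory with input $\dot y-Ay$. Equations with a bounded forcing and a locally Lipschitz nonlinearity have unique local solutions. These continue as long as they remain in a closed set on a neighborhood of which the nonlinearity is Lipschitz \cite[Ch.~6]{Pazy}.

We take the following facts from \cite[Ch.~II]{Brezis}. The subdifferential of a continuous convex function is maximal monotone with domain $\cH$, and a sum of two maximal monotone operators with domain $\cH$ is maximal monotone. If $\cG$ is such an operator, its Yosida approximation $\cG_\tau$ is monotone and Lipschitz, and
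\begin{equation}\label{yos}
\cG_\tau(y)\in\cG(y-\tau\cG_\tau(y)),\qquad\|\cG_\tau(y)\|\le\inf_{\xi\in\cG(y)}\|\xi\|.
\end{equation}
Moreover, if $y_n\to y$ and $\xi_n\rightharpoonup\xi$ in $L^2(0,T;\cH)$ and $\xi_n\in\cG(y_n)$ a.e., then $\xi\in\cG(y)$ a.e.

Finally, Packel \cite{Packel} constructed a bounded $C_0$-semigroup on a Hilbert space that is not contractive for any equivalent inner product. For a complex space this also excludes real inner products $[x,y]$, since $[x,y]+[ix,iy]$ is the real part of a complex one.

\section{Main Results}\label{S4}
\subsection{Well-posedness}
\begin{theorem}[Well-posedness]\label{T1}
For every generator $A$, the following are equivalent.
\begin{itemize}
\item[(i)] Condition (W) holds.
\item[(ii)] Under $\mathbf h_1$ and $\mathbf h_3$, for every bounded $B$, every law \eqref{law} and every $y_0$, system \eqref{sys} has exactly one solution on each interval $[0,T]$. It depends continuously on $y_0$ in $C([0,T];\cH)$.
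\item[(iii)] For $F=0$, $B=I$ and at least one unit law, the only solution with $y_0=0$ is $y=0$, on every interval $[0,T]$ and for every disturbance with $\|\eta\|\le\rho$.
\end{itemize}
\end{theorem}

\begin{remark}
Uniqueness for one elementary sliding mode therefore implies existence and uniqueness for all the loops in (ii). The threshold lies close to exponential decay: $\delta(\sigma)\le e^{-\sigma/\log\sigma}$ for large $\sigma$ implies (W), whereas $\delta(\sigma)\ge e^{-\sigma/\log^2\sigma}$ for large $\sigma$ excludes it.
\end{remark}

\subsection{Finite- and fixed-time stabilization}
\begin{theorem}[Global finite- and fixed-time stability]\label{T2}
Assume (S), $\mathbf h_2$ and $\mathbf h_3$. Let $F(y)=-f(y)y$ with $f$ scalar and bounded above. Fix $\rho,\mu,\nu,\zeta$ such that either $\mu=1$ and $\rho>M/\beta$, or $\mu<1$ and $M=0$. There are $\lambda_0$ and $C$ such that, for $\lambda\ge\lambda_0$, every solution satisfies
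\[
\|y(t)\|\le2K^2\|y(s)\|\quad(s\le t),\qquad y(t)=0\quad(t\ge C\|y_0\|^\mu).
\]
If $\nu>0$, then also $y(t)=0$ for $t\ge C$. A unique global solution exists if $F$ is Lipschitz, or if (W) and $\mathbf h_1$ hold.
\end{theorem}

\begin{theorem}[Loss of all robustness]\label{T3}
Suppose that (S) fails, and let $F=0$. There is a bounded invertible $B:\cH\to\cH$ with the following property. For every unit law and every $M>0$, each neighborhood of the origin contains a nowhere vanishing periodic (possibly constant) solution of \eqref{sys}, driven by a disturbance satisfying $\mathbf h_3$.
\end{theorem}

\begin{remark}
Hence (S) is necessary and sufficient for every coercive actuator to admit a unit law that is finite-time stabilizing for some positive disturbance bound. The same holds for fixed-time stabilization. When (S) holds, the switching gain need not exceed the one used in \cite{FLO}. The explicit settling-time constants of \cite{FLO} are not asserted here.
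\end{remark}

\subsection{Semigroup norms and equivalent inner products}
\begin{theorem}[Examples]\label{T4}
(a) There are two semigroups with $\|S(t)\|=2$ for all $t>0$, of which one satisfies (W) and the other does not. Neither satisfies (S).

(b) There is a bounded semigroup for which (W) and (S) fail in every equivalent inner product.
\end{theorem}
Section~\ref{S6} gives generators satisfying (S) but not (W). The two conditions are therefore independent.

\section{Proofs}\label{S5}
\subsection{Two lemmas}
The first lemma replaces the energy inequality of the dissipative case.

\begin{lemma}\label{L1}
Let $\sigma\ge\sigma_*$. Let $z$ be a mild solution of $\dot z=(A-\sigma)z+w$ on $[0,T]$ with $\|z\|\le Z$, $\|w\|\le W$ and $\ip wz\le\theta^2$ a.e., where $\theta\ge0$. Then, for every $h>0$,
\[
\|z(T)\|\le K^2\|z(0)\|+2K^2hW+K\theta\sqrt{2T}+K\sqrt{\delta(\sigma)}\Big(W\sqrt{2T}+\frac{2Z}{\sqrt h}\Big).
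\]
\end{lemma}
\begin{proof}
We have
\begin{equation}\label{crude}
\|z(t)\|\le K\|z(s)\|+K(t-s)W\qquad(s\le t),
\end{equation}
which settles the case $T\le2h$. Otherwise put $\chi(t)=\min\{t/h,1,(T-t)/h\}$. The function $\chi z$ solves the same equation with forcing $w_1=\chi w+\dot\chi z$, and it vanishes at both ends. Extend $\chi z$ and $w_1$ by zero. The Fourier transform of $\chi z$ is $(\sigma+i\xi-A)^{-1}\hat w_1(\xi)$. By Plancherel's theorem and \eqref{delta},
\[
-\delta(\sigma)\|w_1\|_{L^2}^2\le\int_0^T\ip{w_1}{\chi z}\,dt
\le\theta^2T+\tfrac12\max_{[0,h]}\|z\|^2-\tfrac12\min_{[T-h,T]}\|z\|^2.
\]
Since $\|w_1\|_{L^2}\le W\sqrt T+Z\sqrt{2/h}$, it follows that
\[
\min_{[T-h,T]}\|z\|\le\max_{[0,h]}\|z\|+\theta\sqrt{2T}+\sqrt{\delta(\sigma)}\big(W\sqrt{2T}+2Z/\sqrt h\big).
\]
Now apply \eqref{crude} on $[0,h]$ and on $[T-h,T]$.
\end{proof}

The second lemma turns a shortage of passivity into a real growing mode. For a nonvanishing curve $p$ in $D(A)$, define its \emph{growth rate}
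\[
g_p=\ip{Ap-\dot p}{p}/\|p\|^2.
\]

\begin{lemma}\label{L2}
Let $\sigma\ge\sigma_*$, $L>0$ and $\delta(\sigma)>1/L$. Put $\Lambda=4KL$.
\begin{itemize}
\item[(a)] There are $\Omega\ge0$, $\gamma\ge\sigma$ and a unit vector $x=a+ib$, with $a,b\in D(A)$, $a\perp b$ and $\varepsilon:=\|a\|^2-\|b\|^2\ge0$, such that
\[
Ax=i\Omega x+w,\qquad\ip wx=\gamma,\qquad\|w\|\le\Lambda.
\]
\item[(b)] There is a unit vector $p\in D(A)$ with $\ip{Ap}p\ge\gamma/2$ and $\|Ap\|\le2(\Omega+\Lambda)^2/\gamma$.
\item[(c)] There are a $C^1$ curve $p:\mathbb R\to\operatorname{span}\{a,b\}$ and a number $\Gamma\ge\sigma/2$ such that
\[
\frac1{2K}\le\|p\|\le1,\qquad\|Ap-\dot p\|\le CL^4,\qquad\Big|\int_s^t(g_p-\Gamma)\Big|\le1\quad(s\le t),
\]
where $C$ depends only on $K$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Choose $s$ with $\re s\ge\sigma$ and a unit vector $x$ such that $v=(s-A)x$ satisfies $\re\ip vx<-\|v\|^2/L$. Then $\|v\|<L$, and the resolvent bound gives $\re s\le2KL$. Write $\ip{Ax}x=\gamma+i\Omega$ and $w=Ax-i\Omega x$. We have $\sigma\le\gamma\le(2K+1)L$. The vector $w-\gamma x$ is the component of $-v$ orthogonal to $x$, so $\|w\|\le\Lambda$. Conjugating $x$ if necessary gives $\Omega\ge0$. Multiplying $x$ by a phase makes $\ip x{\bar x}=\|a\|^2-\|b\|^2+2i\ip ab$ nonnegative.

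(b) The values at $p=a$ and $p=b$ of
\[
\ip{Ap}p-\frac\gamma2\|p\|^2-\frac{\gamma\|Ap\|^2}{2(\Omega+\Lambda)^2}
\]
have a nonnegative sum. So this expression is nonnegative at a nonzero $p\in\{a,b\}$. Normalize $p$ and use $\ip{Ap}p\le\|Ap\|$.

(c) Note that $\Lambda\ge\gamma\ge\max\{1,\omega\}$. Let $C_1$ be a large constant depending only on $K$. If $\Omega\le C_1\Lambda^2$, take the constant curve given by (b).

Suppose $\Omega>C_1\Lambda^2$. Put $X(\phi)=\re(e^{i\phi}x)$ and $Y(\phi)=\re(e^{i\phi}w)$, so that $AX=\Omega X'+Y$. The trajectory $X(\Omega t-\pi/2)$ goes from $b$ to $a$ in time $\pi/(2\Omega)$, with input of norm at most $\Lambda$. Hence
\[
2^{-1/2}\le\|a\|\le Ke^{\pi/(2C_1)}\big(\|b\|+\pi/(2C_1)\big).
\]
For large $C_1$ this gives $1/(2K)\le\|b\|\le\|X\|\le1$. Direct computation gives
\begin{gather*}
n(\phi):=2\|X\|^2=1+\varepsilon\cos2\phi,\qquad2\ip{X'}X=-\varepsilon\sin2\phi,\\
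2\ip YX=\gamma+\alpha_1\cos2\phi+\alpha_2\sin2\phi,\qquad|\alpha_1|,|\alpha_2|\le\Lambda.
\end{gather*}
We modulate the speed of rotation. Let $\vartheta(\phi)=\alpha_1\sin(2\phi)/n(\phi)$, so that $|\vartheta|\le2K^2\Lambda\le\Omega/2$. Solve $\dot\phi=\Omega+\vartheta(\phi)$ and put $p(t)=X(\phi(t))$. Then $Ap-\dot p=Y-\vartheta X'$. Both $\|Ap-\dot p\|$ and $|g_p|$ are therefore at most $C\Lambda$, and
\[
g_p=\frac\gamma n+\frac{\alpha_2\sin2\phi}n+\frac{\vartheta'}2.
\]
The last two terms have mean zero in $\phi$. The first has mean at least $\gamma$, by Jensen's inequality. Over one time period of $g_p$,
\[
\int\Big(g_p-\frac\gamma2\Big)dt=\int_0^\pi\frac{g_p-\gamma/2}{\Omega+\vartheta}\,d\phi
\ge\frac\pi\Omega\Big(\frac\gamma2-\frac{C\Lambda^2}\Omega\Big)\ge0
\]
if $C_1$ is large. So the time average $\Gamma$ of $g_p$ is at least $\gamma/2$. The period is at most $2\pi/\Omega$, whence $|\int_s^t(g_p-\Gamma)|\le C\Lambda/\Omega\le1$.
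\end{proof}

\subsection{Proof of Theorem~\ref{T1}}
\begin{proof}
For $n\ge0$ let $\sigma_n=\inf\{\sigma\ge\sigma_*:\delta(\sigma)\le e^{-2^n}\}$. By Tonelli's theorem,
\[
\sum_n\frac{2^n}{\sigma_n}=\int_{\sigma_*}^\infty\Big(\sum_{n:\,2^n\le\log(1/\delta(\sigma))}2^n\Big)\frac{d\sigma}{\sigma^2}.
\]
For large $\sigma$ the inner sum is comparable to $\log(1/\delta(\sigma))$. Therefore
\begin{equation}\label{series}
\text{(W)}\iff\sum_n2^n/\sigma_n=\infty.
\end{equation}
Steps 1 and 2 prove (i)$\Rightarrow$(ii). The implication (ii)$\Rightarrow$(iii) holds because $y=0$ is a solution when $\|\eta\|\le\rho$. Steps 3 and 4 prove (iii)$\Rightarrow$(i).

\textbf{Step 1: A priori estimates.} Fix $T>0$ and $\kappa\ge0$. Consider trajectories $z$ on $[0,T]$ whose inputs satisfy
\begin{equation}\label{oneside}
\ip vz\le\kappa\|z\|^2+\theta^2.
\end{equation}
If $\|z\|,\|v\|\le V$ on $[s,t]$, then for all $\sigma\ge\sigma_*$,
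\begin{equation}\label{gron}
\|z(t)\|\le Ce^{\sigma(t-s)}\big(\|z(s)\|+\theta+V\delta(\sigma)^{1/3}\big),\qquad C=C(K,\kappa,T).
\end{equation}
To see this, shift $s$ to $0$ and apply Lemma~\ref{L1} to $e^{-(\sigma+\kappa)t}z$, with $w=e^{-(\sigma+\kappa)t}(v-\kappa z)$ and $h=\delta(\sigma)^{1/3}$. If $\delta(\sigma)=0$, let $h\to0$ instead. Under (W), estimate \eqref{gron} has two consequences.

\emph{(E1) Given $V,\epsilon>0$, there is $\theta>0$ such that \eqref{oneside}, $\|z\|,\|v\|\le V$ and $\|z(0)\|\le\theta$ imply $\|z\|\le\epsilon$ on $[0,T]$.}

Let $r_n=e^{-2^n}$, $m<N$ and $\theta=r_N$. Suppose that $\|z\|$ reaches $r_m$. For $m\le n\le N$, let $t_n$ be the first time at which $\|z\|=r_n$. Use \eqref{gron} on $[t_{n+1},t_n]$ with $\sigma=2\sigma_{n+3}$. Since $\delta(\sigma)^{1/3}\le r_{n+1}=r_n^2$, we obtain
\[
r_n\le C(2+V)e^{2\sigma_{n+3}(t_n-t_{n+1})}r_n^2.
\]
Fix $m$ so large that $r_m\le\epsilon$ and $2^{m-1}\ge\log(C(2+V))$. Then $t_n-t_{n+1}\ge2^n/(4\sigma_{n+3})$ for $m\le n<N$. By \eqref{series}, the sum of these lower bounds exceeds $T$ for large $N$. For such $N$ the level $r_m$ is never reached.

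\emph{(E2) Given $V,q\ge1$ and $\theta$, the trajectories satisfying \eqref{oneside}, $\|z(0)\|\le V$ and $\|v\|\le V(1+\|z\|)^q$ are uniformly bounded on $[0,T]$.}

Let $t_n$ now be the first time at which $\|z\|=R_n:=e^{2^n}$, for $R_n\ge V$. On $[t_n,t_{n+1}]$ both $\|z\|$ and $\|v\|$ are at most $2^qVR_n^{2q}$. Fix $j$ with $2^j\ge6q$ and take $\sigma=2\sigma_{n+j}$, so that $\delta(\sigma)^{1/3}\le R_n^{-2q}$. Then \eqref{gron} gives
\[
R_n^2\le Ce^{\sigma(t_{n+1}-t_n)}(R_n+\theta+2^qV).
\]
Hence $t_{n+1}-t_n\ge2^n/(4\sigma_{n+j})$ for large $n$. By \eqref{series}, only a bounded number of levels can be reached by time $T$.

\textbf{Step 2: Existence and uniqueness.} The map $-Bu$ is the subdifferential of the continuous convex function $y\mapsto\int_0^{\|B^*y\|}k(r)\,dr$. Thus $\cG=F_1-Bu$ is maximal monotone, with domain $\cH$ and polynomial growth. Let $y_\tau$ solve
\[
\dot y_\tau=Ay_\tau-\xi_\tau-F_2(y_\tau)+\eta,\qquad\xi_\tau=\cG_\tau(y_\tau),\qquad y_\tau(0)=y_0.
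\]
By monotonicity and \eqref{yos}, (E2) applies with constants independent of $\tau$. So $y_\tau$ and $\xi_\tau$ are uniformly bounded on $[0,T]$. Using \eqref{yos} again,
\[
\ip{\xi_\tau-\xi_{\tau'}}{y_\tau-y_{\tau'}}\ge\ip{\xi_\tau-\xi_{\tau'}}{\tau\xi_\tau-\tau'\xi_{\tau'}}\ge-C(\tau+\tau').
\]
By (E1), $y_\tau$ converges uniformly to some $y$ as $\tau\to0$. Along a sequence, $\xi_\tau\rightharpoonup\xi$ in $L^2(0,T;\cH)$. Since $y_\tau-\tau\xi_\tau\to y$, we have $\xi\in\cG(y)$ a.e. Passing to the weak limit in the integral equation shows that $y$ is a solution.

By (E2), solutions with $y_0$ in a bounded set are uniformly bounded, and so are their inputs. The difference of two solutions satisfies \eqref{oneside} with $\theta=0$. Hence (E1) gives uniqueness and continuous dependence.

\textbf{Step 3: A chain of modes.} Suppose that (W) fails, and fix any unit law. By \eqref{series}, $\sigma_n\to\infty$, so $\delta(\sigma_n/2)>e^{-2^n}$ for large $n$. For $n\ge m$ with $m$ large, Lemma~\ref{L2}(c) gives curves $p_n$ and rates $\Gamma_n\ge\sigma_n/4$ with
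\[
\|Ap_n-\dot p_n\|\le L_n:=e^{5\cdot2^n}.
\]
The constants below do not depend on $m$ or $n$. Put
\[
c_0=\frac1{12K^2},\qquad h_n=\frac{c_0}{L_{n+1}},\qquad t_n=\sum_{j\ge n}\Big(h_j+\frac{21\cdot2^j}{\Gamma_j}\Big),\qquad t_n'=t_{n+1}+h_n.
\]
The series converges by \eqref{series}. We may assume $t_m\le1$ and $e^{\omega h_m}\le2$. Change the signs of $p_{m+1},p_{m+2},\dots$ successively so that $\ip{p_{n+1}(t_n')}{p_n(t_n')}\ge0$. Define a continuous curve $p$ on $(0,t_m]$ by
\[
p=(1-\chi)p_{n+1}+\chi p_n\ \text{ on }[t_{n+1},t_n'],\qquad p=p_n\ \text{ on }[t_n',t_n],
\]
where $\chi=(t-t_{n+1})/h_n$.

This curve stays away from zero. Indeed, for a \emph{constant} $\chi\in[0,1]$, the curve $z=(1-\chi)p_{n+1}+\chi p_n$ is a trajectory with input of norm at most $L_{n+1}$. The choice of signs gives $\|z(t_n')\|\ge1/(3K)$. For $t\in[t_{n+1},t_n']$ we therefore have $1/(3K)\le2K(\|z(t)\|+c_0)$, that is, $\|z(t)\|\ge c_0$.

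It follows that, on $I_n=[t_{n+1},t_n]$,
\begin{equation}\label{chain}
c_0\le\|p\|\le1,\qquad\|Ap-\dot p\|+|g_p|\le CL_{n+1}.
\end{equation}
Since $h_nL_{n+1}=c_0$, we also have $\int_{I_n}g_p\ge21\cdot2^n-C$, and $\int_t^{t_n}g_p\ge-C$ for $t\in I_n$.

\textbf{Step 4: A solution leaving the origin.} Put $y=rp$, where
\[
\log r(t)=-21\cdot2^m-\int_t^{t_m}(g_p-\lambda-\nu-1).
\]
On $I_n$ we have $\log r\le-21\cdot2^n+Cn$. Therefore
\begin{equation}\label{small}
0<L_{n+1}^2\|y\|\le e^{-2^n+Cn}\quad\text{on }I_n.
\end{equation}
In particular $y(t)\to0$ as $t\to0$, and $\|y\|\le1$ if $m$ is large. By construction, $\ip{\dot y-Ay}y=-(\lambda+\nu+1)\|y\|^2$. So the function $\tilde v=\dot y-Ay+(\lambda+\nu\|y\|^\zeta)y$ satisfies $\ip{\tilde v}y\le-\|y\|^2$. By \eqref{chain}, $\|\tilde v\|\le CL_{n+1}\|y\|$ on $I_n$. Define $\eta=\tilde v+\rho y/\|y\|$. For large $m$, \eqref{small} gives
\[
\|\eta\|^2\le\rho^2-2\rho\|y\|+CL_{n+1}^2\|y\|^2\le\rho^2.
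\]
Thus $y$ solves the closed loop with $F=0$ and $B=I$ on each $[s,t_m]$, $s>0$, and its input is bounded. Letting $s\to0$ in the integral equation yields a nonzero solution with $y(0)=0$. The unit law was arbitrary, so (iii) fails.
\end{proof}

\subsection{Proof of Theorem~\ref{T2}}
\begin{proof}
\textbf{Step 1: Decay in a sector.} We claim that for each $Q>0$ there is $\epsilon\in(0,1)$, depending only on $Q$ and $K$, with the following property. If $\sigma\ge\sigma_*$, $\sigma\delta(\sigma)\le\epsilon$, and a trajectory satisfies
\begin{equation}\label{sector}
\ip vz\le-3\sigma\|z\|^2,\qquad\|v\|\le Q\sigma\|z\|,
\end{equation}
then $\|z(t)\|\le2K^2e^{-\sigma t}\|z(0)\|$.

The function $\tilde z=e^{2\sigma t}z$ solves $\dot{\tilde z}=(A-\sigma)\tilde z+w$ with $w=e^{2\sigma t}(v+3\sigma z)$. Here $\ip w{\tilde z}\le0$ and $\|w\|\le(Q+3)\sigma\|\tilde z\|$. Put $\tau=\log(2K^2)/\sigma$. For $t\le\tau$, Gronwall's inequality gives $\|\tilde z\|\le C\|z(0)\|$ with $C=C(Q,K)$. Lemma~\ref{L1}, with $\theta=0$ and $h=\epsilon^{1/3}/\sigma$, improves this to
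\[
\|\tilde z(t)\|\le(K^2+C\epsilon^{1/3})\|z(0)\|\le2K^2\|z(0)\|\qquad(t\le\tau)
\]
for small $\epsilon$. In particular $\|z(\tau)\|\le e^{-\sigma\tau}\|z(0)\|$. Iteration proves the claim.

\textbf{Step 2: Halving the norm.} Let $f\le\kappa$ with $\kappa\ge0$, and take $\lambda\ge2\kappa/\beta^2$. Put $G(r)=\lambda+r^{-\mu}+\nu r^\zeta$. For $y\ne0$, the vector $v_0=\kappa y+Bu(y)+\eta$ satisfies
\[
\ip{v_0}y\le\kappa\|y\|^2-\big(\beta k(\beta\|y\|)-M\big)\|y\|\le-cG(\|y\|)\|y\|^2,
\qquad\|v_0\|\le CG(\|y\|)\|y\|.
\]
The constants do not depend on $\lambda$. On the shell $r/2\le\|y\|\le3K^2r$, the ratio $G(\|y\|)/G(r)$ is bounded above and below, uniformly in $r$ and $\lambda$. So on that shell the pair $(y,v_0)$ satisfies \eqref{sector} with $\sigma=c_1G(r)$, where $c_1$ and $Q$ are independent of $r$ and $\lambda$. Since $\sigma\ge c_1\lambda$, condition (S) provides $\lambda_0$ such that Step 1 applies for all $\lambda\ge\lambda_0$ and all $r>0$.

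Suppose $\|y(s)\|=r>0$. While $y$ stays in the shell, $f(y(\cdot))$ is integrable, because the input of $y$ is. Let $\chi(t)=\exp\int_s^t(\kappa-f(y))\ge1$. The trajectory $z=\chi y$ has input $\chi v_0$, so it satisfies \eqref{sector}. Hence
\[
\|y(t)\|\le\|z(t)\|\le2K^2e^{-\sigma(t-s)}r.
\]
The solution therefore cannot reach the outer sphere, and it reaches the inner one within time $\log(4K^2)/(c_1G(r))$.

\textbf{Step 3: Settling and well-posedness.} Repeating Step 2 shows that $\|y(t)\|\le2K^2\|y(s)\|$ until $y$ vanishes, and that $y$ vanishes by time
\[
C\sum_{j\ge0}\frac1{G(2^{-j}\|y_0\|)}.
\]
This is at most $C\|y_0\|^\mu$. If $\nu>0$ it is also bounded independently of $y_0$, because $1/G(r)\le\min\{r^\mu,r^{-\zeta}/\nu\}$.

No solution can leave the origin. If $y(t)\ne0$ and $s_0$ were the last zero before $t$, letting $s\downarrow s_0$ in $\|y(t)\|\le2K^2\|y(s)\|$ would give a contradiction.

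If $F$ is Lipschitz, the nonlinearity in \eqref{sys} is Lipschitz on every shell. So a unique solution exists until the origin is reached. It continues as $y=0$, with $u=-B^*(BB^*)^{-1}\eta$. This value belongs to $u(0)$, since its norm is at most $M/\beta$. Under (W) and $\mathbf h_1$, use Theorem~\ref{T1} instead.
\end{proof}

\subsection{Proof of Theorem~\ref{T3}}
\begin{proof}
We pass to subsequences without relabeling. Since (S) fails, Lemma~\ref{L2}(a) gives data $x_n=a_n+ib_n$, $\varepsilon_n$, $\Omega_n$, $w_n$, $\gamma_n$ with $\gamma_n\to\infty$ and $\|w_n\|\le C\gamma_n$.

\textbf{Step 1: Weakly null modes.} We construct $J\in\{1,2\}$, numbers $s_n\to\infty$, and sequences $e_{n,j}\in D(A)$ and $q_{n,j}\in\cH$, $1\le j\le J$, with the following properties. The sequences are weakly null. The matrices $(\ip{e_{n,i}}{e_{n,j}})$ and $(\ip{q_{n,i}}{e_{n,j}})$ tend to the identity. Finally, for suitable smooth periodic functions $c_{n,j}(t)$,
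\begin{equation}\label{modes}
p_n=\sum_jc_{n,j}e_{n,j},\qquad Ap_n-\dot p_n=s_n\sum_jc_{n,j}q_{n,j},\qquad\sum_jc_{n,j}^2=1.
\end{equation}

\emph{Case A: there are real unit vectors $e_n\in D(A)$ with $s_n=\ip{Ae_n}{e_n}\to\infty$ and $\|Ae_n\|\le Cs_n$.} Testing against $D(A^*)$ shows that $Ae_n/s_n\rightharpoonup0$. Let $e_n\rightharpoonup e_\infty$ and $z_n=s_n(s_n-A)^{-1}e_\infty$. Then $z_n\to e_\infty$ and $Az_n=o(s_n)$. The vectors $e_n'=e_n-z_n$ are weakly null, with $\ip{Ae_n'}{e_n'}/s_n\to1$ and $\|Ae_n'\|\le Cs_n$. Their norms are therefore bounded below. Replace $e_n$ by $e_n'/\|e_n'\|$ and redefine $s_n$ accordingly. Then take $J=1$, $e_{n,1}=e_n$, $q_{n,1}=Ae_n/s_n$ and $c_{n,1}=1$.

By Lemma~\ref{L2}(b), Case A occurs if $\Omega_n/\gamma_n$ has a bounded subsequence. It also occurs if $\Omega_n/\gamma_n\to\infty$ and $\varepsilon_n\not\to0$. Indeed, $e_n=a_n+b_n$ satisfies $\ip{Ae_n}{e_n}=\Omega_n\varepsilon_n+O(\gamma_n)$ and $\|Ae_n\|\le\Omega_n+O(\gamma_n)$. One case remains.

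\emph{Case B: $\Omega_n/\gamma_n\to\infty$ and $\varepsilon_n=\ip{x_n}{\bar x_n}\to0$.} Testing $i\Omega_nx_n=Ax_n-w_n$ against $D(A^*)$ gives $x_n\rightharpoonup0$. Let $w_n/\gamma_n\rightharpoonup w_\infty$, and put
\[
z_n=\Omega_n(\Omega_n-A)^{-1}w_\infty,\qquad m_n=\frac{\ip{w_n}{\bar x_n}}{\gamma_n},\qquad
x_n'=x_n+\frac{\gamma_n}{i\Omega_n}\Big(z_n+\frac{m_n}2\bar x_n\Big).
\]
Then $x_n'-x_n\to0$. We have $z_n\to w_\infty$, $Az_n=o(\Omega_n)$ and $A\bar x_n=-i\Omega_n\bar x_n+\bar w_n$. Hence
\[
q_n:=\frac{(A-i\Omega_n)x_n'}{\gamma_n}=\frac{w_n}{\gamma_n}-w_\infty-m_n\bar x_n+o(1).
\]
It follows that $q_n\rightharpoonup0$, $\ip{q_n}{x_n}\to1$ and $\ip{q_n}{\bar x_n}\to0$. Take $J=2$, $s_n=\gamma_n$, $(c_{n,1},c_{n,2})=(\cos\Omega_nt,-\sin\Omega_nt)$, and
\[
e_{n,1}+ie_{n,2}=\sqrt2\,x_n',\qquad q_{n,1}+iq_{n,2}=\sqrt2\,q_n.
\]
These have the required properties.

\textbf{Step 2: The actuator.} Put $d_{n,j}=q_{n,j}-e_{n,j}$, so that $\ip{d_{n,i}}{e_{n,j}}\to0$. By weak nullity, along a subsequence the projections of $e_{n,j}$ and $d_{n,j}$ onto the span of all earlier vectors tend to zero. Subtract these projections, orthonormalize the $e_{n,j}$, and remove from each $d_{n,j}$ its components along the resulting vectors. This produces $\tilde e_{n,j}=e_{n,j}+o(1)$ and $\tilde d_{n,j}=d_{n,j}+o(1)$. The $\tilde e_{n,j}$ are orthonormal, every $\tilde d$ is orthogonal to every $\tilde e$, and vectors with different $n$ are orthogonal. Hence
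\[
Nz=\sum_{n,j}\ip z{\tilde e_{n,j}}\,\tilde d_{n,j}
\]
defines a bounded operator with $N^2=0$ and $N^*\tilde e_{n,j}=0$. Let $B=I+N$, whose inverse is $I-N$. By \eqref{modes}, uniformly in $t$,
\[
\|p_n\|=1+o(1),\qquad B^*p_n=p_n+o(1),\qquad Ap_n-\dot p_n=s_n(Bp_n+o(1)).
\]

\textbf{Step 3: Persistent solutions.} Given a unit law, put $y_n=\rho p_n/s_n$. These curves are periodic, do not vanish for large $n$, and tend uniformly to zero. Since $k(r)\to\rho$ as $r\to0$, we have $Bu(y_n)=-\rho Bp_n+o(1)$. Also $\dot y_n-Ay_n=-\rho Bp_n+o(1)$. So the disturbances $\eta_n=\dot y_n-Ay_n-Bu(y_n)$ tend uniformly to zero.
\end{proof}

\subsection{Proof of Theorem~\ref{T4}}
\begin{proof}
(a) Fix a smooth $m:\mathbb R\to[1,2]$ with $\max m=2$ and $m=1$ outside $(0,1)$. On $L^2(\mathbb R)$ define
\[
(S_\ell(t)y)(x)=\frac{m(x/\ell)}{m((x-t)/\ell)}\,y(x-t).
\]
Its generator is $A_\ell=-\partial_x+\ell^{-1}(m'/m)(x/\ell)$. We have $\|S_\ell(t)\|\le2$, with equality for $t\ge\ell$. For any sequence $\ell_n\downarrow0$, the semigroup $\bigoplus_nS_{\ell_n}(t)$ thus has norm $2$ for all $t>0$. Its shortage is $\delta=\sup_n\delta_{\ell_n}$, where $\delta_\ell$ is the shortage of $A_\ell$.

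Apply \eqref{test} to the dilates of a test function supported where $m'>0$. This gives $\delta(c/\ell_n)\ge c'\ell_n$ for large $n$, so (S) fails. If $\ell_n=2^{-n}$, monotonicity gives $\delta(\sigma)\ge c/\sigma$ for large $\sigma$, so (W) fails too.

For upper bounds, note first that $\delta_\ell(\sigma)=0$ for $\sigma\ge C/\ell$. Next, the kernels of $(s-A_\ell)^{-1}$ and $(s+\partial_x)^{-1}$ differ by at most $e^{-(x-x')\re s}\mathbf 1_{x>x'}$, and only when $x$ or $x'$ lies in $(0,\ell)$. For $\re s\ge1$ the difference has Hilbert--Schmidt norm at most $\sqrt\ell$. Since $-\partial_x$ is dissipative, $\delta_\ell\le\sqrt\ell$. Now choose $\ell_1=1$ and $\ell_{n+1}=e^{-1/\ell_n}$. Then $\delta(\sigma)\le\sqrt{\ell_{n+1}}$ for $\sigma\ge C/\ell_n$, so
\[
\int_{C/\ell_n}^\infty\frac{\log\delta(\sigma)}{\sigma^2}\,d\sigma\le-\frac1{2C}.
\]
The tails of the integral do not tend to zero, and (W) holds.

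(b) Let $S_0$ be Packel's semigroup on $\cH_0$, and put $S(t)=\bigoplus_{n\in\mathbb Z}S_0(2^nt)$ on $\ell^2(\mathbb Z;\cH_0)$. The right shift $U$ is unitary and $AU=2UA$. Let $\delta_P$ be the shortage for an equivalent inner product $\ip{P\cdot}\cdot$. It suffices to show that $\liminf_{\sigma\to\infty}\sigma\delta_P(\sigma)>0$.

Otherwise, by monotonicity, $2^n\delta_P(2^n)\to0$ along a subsequence. Since $U^n(1-A)^{-1}=2^n(2^n-A)^{-1}U^n$,
\[
\ip{U^{-n}PU^n(1-A)^{-1}v}v\ge-2^n\delta_P(2^n)\|P\|\|v\|^2.
\]
Along that subsequence, take a weak-operator cluster point $P_1$ of $U^{-n}PU^n$. It defines an equivalent inner product, and $\ip{P_1Ax}x\le\ip{P_1x}x$ on $D(A)$. Replacing $x$ by $U^nx$ gives
\[
\ip{U^{-n}P_1U^nAx}x\le2^{-n}\|P\|\|x\|^2.
\]
A second cluster point yields an equivalent inner product in which $A$ is dissipative. Then $S$, and hence $S_0$, is contractive in it. This is a contradiction.
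\end{proof}

\section{Application: Heat Equation}\label{S6}
Consider a rod with unit conductivity and heat capacity $1/d(x)$:
\[
y_t=d(x)y_{xx}+Bu+\eta\quad\text{on }(0,1),\qquad y(0,t)=y(1,t)=0.
\]
Here $d$ is measurable and lies between two positive constants. We take $\cH=L^2(0,1)$ with its usual norm, $Ay=dy''$ and $D(A)=H^2\cap H_0^1$. The operator $A$ is self-adjoint and nonpositive for the weight $1/d$. A designer who knows $d$ could use that weighted norm in the feedback; we examine the unweighted law \eqref{law}. The weighted spectral theorem shows that the semigroup is bounded, and that $y=(s-A)^{-1}v$ satisfies
\begin{equation}\label{res}
\|y''\|\le C\|v\|,\qquad\|y\|\le C\|v\|/\re s\qquad(\re s>0).
\end{equation}

Let $\tilde d$ be smooth and positive on $[0,1]$. Put $b=\tilde d'/(2\tilde d)$ and $\varphi=\tilde d^{1/2}y$. Integration by parts gives
\begin{equation}\label{form}
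\re\int_0^1\tilde d\,y''\bar y=-\re\int_0^1(\varphi'-b\varphi)(\bar\varphi'+b\bar\varphi)=\int_0^1\big(b^2|\varphi|^2-|\varphi'|^2\big).
\end{equation}
Suppose that the last integral is at most $E\|\varphi\|^2$ for all $\varphi\in H_0^1$, where $E\ge0$. Split $d=\tilde d+(d-\tilde d)$ in $\re\ip vy=\re s\,\|y\|^2-\re\int dy''\bar y$. With \eqref{res} this yields
\begin{equation}\label{upper}
\sigma\delta(\sigma)\le C\|d-\tilde d\|_\infty\qquad\text{for }\sigma\ge\max\{1,E\|\tilde d\|_\infty\},
\end{equation}
where $C$ depends only on $d$. One may always take $E=\|b\|_\infty^2$. Hence \emph{(S) holds for every $d$ continuous on $[0,1]$}, and Theorem~\ref{T2} applies.

\subsection{Case 1: Weierstrass-type diffusivity}
For $\alpha\ge0$ let
\[
d(x)=\exp\Big(\frac2\pi\sum_{j\ge1}j^\alpha2^{-j}\sin(2^j\pi x)\Big).
\]
This function is H\"older continuous of every order below $1$. We claim that, for large $\sigma$,
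\begin{equation}\label{weier}
c\,\sigma^{1/(1+2\alpha)}\le\log\frac1{\delta(\sigma)}\le C\sigma^{1/(1+2\alpha)}.
\end{equation}
Let $\tilde d$ be obtained by truncating the series at a large $N$. Then $\|d-\tilde d\|_\infty\le CN^\alpha2^{-N}$ and $b=\sum_{j\le N}j^\alpha\cos(2^j\pi x)$.

Divide $(0,1)$ into dyadic intervals $I$ of length $\ell=2^{-m}$, where $m=\lceil(1+\alpha)\log_2N\rceil$. The cosines with $j>m$ are orthogonal on each $I$. So the mean of $b^2$ on $I$ is at most $2m^{2+2\alpha}+N^{1+2\alpha}\le2N^{1+2\alpha}$. From
\[
\sup_I|\varphi|^2\le\frac2\ell\int_I|\varphi|^2+2\ell\int_I|\varphi'|^2
\]
we obtain $\int b^2|\varphi|^2\le4N^{1+2\alpha}\|\varphi\|^2+(4/N)\|\varphi'\|^2$. Thus $E=4N^{1+2\alpha}$ is admissible, and \eqref{upper} gives
\[
\delta(CN^{1+2\alpha})\le CN^\alpha2^{-N}.
\]

For the opposite bound take $y=\tilde d^{-1/2}\sin\pi x$. Its norm is bounded above and below, and $\|y''\|_\infty\le CN^\alpha2^N$. The cosines with $j\ge3$ are orthogonal on $(1/4,1/2)$, where $\sin^2\pi x\ge1/2$. So \eqref{form} is at least $cN^{1+2\alpha}$. Replacing $\tilde d$ by $d$ in its left side changes it by at most $CN^{2\alpha}$. Hence $\ip{Ay}y\ge cN^{1+2\alpha}$, and \eqref{test} gives
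\[
\delta(cN^{1+2\alpha})\ge c\,4^{-N}.
\]
The monotonicity of $\delta$ now proves \eqref{weier}.

None of these semigroups is quasi-contractive, all satisfy (S), and \emph{(W) holds exactly when $\alpha=0$}. For $\alpha=0$, all the loops of Theorem~\ref{T1}(ii) are well posed. For $\alpha>0$, $F=0$ and $B=I$, a unit law with $\rho>M$ and large $\lambda$ gives a well-posed, finite-time stable loop. At $\rho=M$, uniqueness fails for every $\lambda$.

\subsection{Case 2: A rod made of two materials}
Let $d(x)=D(x-1/2)$, where $D(\xi)=d_\pm$ for $\pm\xi>0$ and $d_+\ne d_-$. For $\psi\in C_c^\infty(\mathbb R)$,
\[
\gamma:=\int D\psi''\psi=-\int D|\psi'|^2-(d_+-d_-)\psi(0)\psi'(0).
\]
A perturbation that is small in $H^1$ and leaves $\psi(0)$ fixed can give $\psi'(0)$ any value. We can therefore arrange $\gamma>0$ and $\|\psi\|=1$. Applying \eqref{test} to $\ell^{-1/2}\psi((x-1/2)/\ell)$ gives $\delta(\sigma)\ge c/\sigma$ for large $\sigma$. Both (W) and (S) fail.

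Here uniqueness is lost even for $B=I$ and a disturbance bound strictly below $\rho$. For small $t>0$ and $\epsilon>0$ put
\[
y(x,t)=\epsilon\,\ell^{3/2}\psi(\xi),\qquad\ell=\sqrt{\gamma t/2},\qquad\xi=(x-1/2)/\ell.
\]
Then $\|y(t)\|=\epsilon\gamma t/2$ and $\dot y-Ay=\epsilon\ell^{-1/2}\Psi(\xi)$, where
\[
\Psi=\tfrac\gamma4\big(\tfrac32\psi-\xi\psi'\big)-D\psi'',\qquad\ip\Psi\psi=-\gamma/2.
\]
Consequently, for small $\epsilon$,
\[
\Big\|\dot y-Ay+\rho\frac y{\|y\|}\Big\|^2=\rho^2-\epsilon\rho\gamma+\epsilon^2\|\Psi\|^2<\rho^2.
\]
The remaining terms of a unit law tend to zero with $t$. On a short time interval, $y$ is thus a solution leaving the origin under a disturbance with $\sup\|\eta\|<\rho$. The zero function solves the same problem.

\section{Conclusions and Future Work}\label{S7}
The quasi-contractivity assumed in \cite{FLO} serves two separate purposes. Well-posedness of all the loops under $\mathbf h_1$ and $\mathbf h_3$ is equivalent to the divergence of the logarithmic integral of $\delta$. Robust finite- and fixed-time stabilization by unit laws, for every coercive actuator, is equivalent to $\delta(\sigma)=o(1/\sigma)$.

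Two questions remain. When (W) fails, we have shown that uniqueness is lost, but we do not know whether existence can be lost as well. It would also be useful to find the corresponding conditions for unbounded control operators.

\end{document}
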